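# Global Cart-Pole Swing-Up on a Bounded Track, with Sharp Force and Track Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study swing-up of a frictionless cart-pole, with cart mass $M$ and a point mass $m$ on a rod of length $\ell$, under hard limits on cart travel and force. When only the travel is limited, an explicit switched energy-based/LQR controller brings every initial state strictly inside the track to the upright equilibrium without leaving the track. When the force is limited too, an explicit inequality guarantees that both limits hold from a neighborhood of the hanging equilibrium. For swing-up from that equilibrium we prove converse results that cover all measurable inputs. Arbitrarily small forces suffice if and only if the track half-length is at least $m\ell/(M+m)$. Arbitrarily short tracks suffice if and only if the force limit is at least $3.0488\ldots\,mg$. Between these extremes we determine the least force up to absolute constant factors when $m\le M$. We also find its exact asymptotics for short tracks, for nearly critical tracks, and for light poles.

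## I. Introduction

A laboratory cart-pole has a finite rail and a motor that saturates. A guarantee for its swing-up should therefore say from which states the upright equilibrium is reached, and also how much rail and force the maneuver needs. The two resources compete: holding the cart still against a swinging pole takes force, while letting it recoil takes room.

Most swing-up designs regulate an energy, following Chung and Hauser [2] and Åström and Furuta [3]. Spong and Praly [4], Lozano et al. [5] and Shiriaev et al. [6] regulate the cart along with the energy. Zhao and Spong [7] obtain global stabilization by hybrid control, and Srinivasan et al. [8] treat global stabilization under actuator saturation. Designs for a restricted rail appear in [9]–[12]. Tum et al. [13] handle both limits by solving an optimal control problem numerically. To our knowledge, this literature does not determine which pairs of limits make swing-up possible.

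Our starting point is the end-to-end analysis of Jaffar [1]. Its main result, Theorem 6, asserts convergence of a switched energy/LQR controller from a compact set around the hanging state, with a stable manifold removed. The swing-up law there does not involve the cart position. A cart at rest outside the switching window, with the pole on the homoclinic orbit, therefore never switches, and the handoff in [1] is checked numerically. Neither limit is enforced, and [1, Remark 4] leaves open how to add a track barrier while keeping a nonincreasing Lyapunov function. The later work [14] certifies the maneuver statistically, from rollouts.

We make two contributions, both for the exact frictionless model.

1. We give a Lyapunov function that contains a track barrier, and we prove the handoff. With unrestricted force, convergence holds from every state strictly inside the track, with no exceptional set. Under an explicit inequality, a force limit also holds from a neighborhood of the hanging state (Theorem 6).
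2. We prove lower bounds on the force that any input needs for swing-up from the hanging state. They yield two exact thresholds, and our controllers match them to leading order in three limiting regimes (Theorem 7 and Corollary 8).

Several tools are borrowed. The Lyapunov function adapts the passivity construction of [5], [6], with a logarithmic barrier as in [10], [15]. The relations $x=h(\theta)$ are virtual holonomic constraints, whose conserved energy is known from [16], [17]. Such constraints were used for pendubot swing-up in [18]. Chaining sublevel sets is the sequential composition of [19], and swing-up along a family of periodic orbits appears in [20].

## II. System Description and Equations of Motion

We use the model of [1], with $\theta$ measured from the downward vertical, $s_\theta=\sin\theta$ and $c_\theta=\cos\theta$. Measure length in units of $\ell$, time in units of $\sqrt{\ell/g}$, and force in units of $(M+m)g$. With $r=m/(M+m)\in(0,1)$, the cart position $x$ and the force $u$ satisfy

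$$
\frac{d^2}{dt^2}(x+rs_\theta)=u,\qquad \ddot\theta+c_\theta\ddot x+s_\theta=0. \tag{1}
$$

Here $x+rs_\theta$ is the horizontal position of the center of mass. Eliminating $\ddot x$ gives

$$
(1-rc_\theta^2)\ddot\theta+rs_\theta c_\theta\dot\theta^2+s_\theta=-c_\theta u. \tag{2}
$$

The state is $\mathbf x=(x,\dot x,\theta,\omega)$, with $\omega=\dot\theta$ and $\theta$ taken modulo $2\pi$. The hanging equilibrium is $\mathbf x_\downarrow=(0,0,0,0)$ and the target is $\mathbf x^*=(0,0,\pi,0)$. A track half-length $x_{\max}$ and a force limit $F_{\max}$ become

$$
|x|\le L=\frac{x_{\max}}{\ell},\qquad |u|\le\bar u=\frac{F_{\max}}{(M+m)g}. \tag{3}
$$

**Definition 1 (Least swing-up force).** An $(L,\bar u)$-*swing-up* is a solution of (1), with measurable input, that starts at $\mathbf x_\downarrow$, satisfies (3) for all $t\ge0$, and converges to $\mathbf x^*$. For $L>0$, let $\Gamma(r,L)$ be the infimum of the $\bar u$ for which one exists.

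The function $\Gamma$ is nonincreasing in $L$.

## III. Constrained Energy-Based Swing-Up and LQR Stabilization

### A. Energy-Based Swing-Up Strategy

*a) Cart profiles and their invariant orbits.* We let the cart recoil along a prescribed function of the angle. A *profile* is a smooth, odd, $2\pi$-periodic function $h(\theta)$. It is *regular* if $D=1+h'c_\theta$ is everywhere positive. For a regular profile put

$$
y=x-h(\theta),\qquad v=\dot y,\qquad a=\ddot y .
$$

Then $(y,v,\theta,\omega)$ are global coordinates, and $y=v=0$ at both $\mathbf x_\downarrow$ and $\mathbf x^*$. Substituting $\ddot x=a+h'\ddot\theta+h''\omega^2$ in (1) gives

$$
\dot\omega=f-\frac{c_\theta}{D}a,\qquad u=u_h+\frac{1-rc_\theta^2}{D}\,a, \tag{4}
$$

where

$$
f=-\frac{s_\theta+c_\theta h''\omega^2}{D},\qquad u_h=(h'+rc_\theta)f+(h''-rs_\theta)\omega^2 .
$$

The coefficient of $a$ in $u$ is positive, so we may treat $a$ as the input. We call $u_h$ the *holding force*, since it maintains $y\equiv0$.

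Define

$$
I(\theta)=\exp\int_0^\theta\frac{2c_\vartheta h''(\vartheta)}{D(\vartheta)}\,d\vartheta,\qquad
P(\theta)=\int_0^\theta\frac{I(\vartheta)s_\vartheta}{D(\vartheta)}\,d\vartheta,\qquad
H=\tfrac12I\omega^2+P .
$$

Both integrands are odd and periodic, so $I$ and $P$ are even and periodic. Also, $P$ increases strictly on $[0,\pi]$. By (4),

$$
\dot H=-qa,\qquad q=b(\theta)\omega,\qquad b=Ic_\theta/D. \tag{5}
$$

For $\alpha\in[0,\pi]$, the set

$$
\mathcal O_\alpha=\{y=v=0,\ H=P(\alpha)\}
$$

is therefore invariant under $a=0$. It equals $\{\mathbf x_\downarrow\}$ for $\alpha=0$, and it is an oscillation of amplitude $\alpha$ for $0<\alpha<\pi$. For $\alpha=\pi$ it consists of $\mathbf x^*$ and two homoclinic orbits.

The explicit controller uses $h=-\rho\sin\theta$ with $0\le\rho\le r$. The choice $\rho=0$ holds the cart still, and $\rho=r$ holds the center of mass horizontally still. Put

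$$
G(\rho)=\max_{0\le c\le1}\sqrt{1-c^2}\left[\frac{c}{1-\rho c^2}+\frac{2(1+c)}{(1-\rho c^2)^2}\right],\qquad G_0=G(0).
$$

**Lemma 1 (Holding force).** *For $h=-\rho\sin\theta$ with $0\le\rho\le r$, we have $|u_h|\le(r-\rho)G(\rho)$ on $\{H\le P(\pi)\}$. Moreover,*

$$
G_0=\tfrac1{12}(3+\sqrt{19})\sqrt{16+2\sqrt{19}}=3.0488\ldots,\qquad G(\rho)\le\frac{G_0}{(1-\rho)^2},
$$

*and $(r-\rho)G(\rho)<rG_0$ for all sufficiently small $\rho>0$.*

*Proof.* Here $D=1-\rho c_\theta^2$, $I=D/(1-\rho)$ and $P=(1-c_\theta)/(1-\rho)$. Thus $H\le P(\pi)$ means $\omega^2\le2(1+c_\theta)/D$. The first claim follows from

$$
u_h=(r-\rho)(c_\theta f-s_\theta\omega^2)=-(r-\rho)\frac{s_\theta(c_\theta+\omega^2)}{D}.
$$

Let $\varphi(c)=\sqrt{1-c^2}\,(2+3c)$. On $[0,1)$ its derivative has the sign of $3-2c-6c^2$. Its unique maximizer is therefore $c_*=(\sqrt{19}-1)/6$, which gives $G_0$. The expression defining $G(\rho)$ is at most $\varphi(c)/(1-\rho c^2)^2$, which gives the bound on $G$.

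For the last claim, suppose first that $c^2\le\frac12$. Then $(1-\rho c^2)^2\ge1-\rho$, and $(r-\rho)/(1-\rho)<r$ for $\rho>0$. On $c^2\ge\frac12$, the maximum of $\varphi$ is less than $G_0$ because $c_*^2<\frac12$. That strict inequality persists for small $\rho$. ∎

*b) Barrier Lyapunov function and control law synthesis.* Adding a barrier $U(y)$ to a function of $H$ and $v$ produces a term $U'(y)v$ in the derivative, which need not vanish where the coefficient of the input does. We avoid this by using an energy whose derivative also has the factor $v$. Put $K=H+vq$. By (4) and (5),

$$
\dot K=v\dot q,\qquad \dot q=A-Ba,\qquad A=b'\omega^2+bf,\qquad B=Ic_\theta^2/D^2 . \tag{6}
$$

Fix an amplitude $\alpha\in(0,\pi]$, a width $d>0$, and gains

$$
k>0,\qquad 0<\nu\le1,\qquad 0<\varepsilon\le\frac{1}{2\max B}. \tag{7}
$$

Set

$$
\psi(z)=\min\{1,\max\{z,-\nu\}\},\qquad \Psi(z)=\int_0^z\psi,\qquad U(y)=-\log(1-y^2/d^2).
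$$

On $\{|y|<d\}$ define

$$
V=\tfrac12v^2+\varepsilon\big[\Psi(K-P(\alpha))+\nu U(y)\big]. \tag{8}
$$

This function is $C^1$ and nonnegative, and it vanishes exactly on $\mathcal O_\alpha$. With $\psi$ evaluated at $K-P(\alpha)$, the swing-up law is

$$
a=-\frac{kv+\varepsilon\nu U'(y)+\varepsilon\psi A}{1-\varepsilon\psi B}. \tag{9}
$$

The force is recovered from (4). By (7) the denominator is at least $\frac12$, so the law is locally Lipschitz.

**Theorem 2 (Convergence inside the barrier).** *Let $h$ be regular and let (7) hold. Under (9), every solution with $|y(0)|<d$ exists for all $t\ge0$, keeps $|y|<d$, and satisfies $\dot V=-kv^2$. It converges to the set $\mathcal O_\alpha$, to $\mathbf x_\downarrow$, or to $\mathbf x^*$.*

*Proof.* By (6), the law (9) is equivalent to

$$
a+\varepsilon\psi\dot q+\varepsilon\nu U'(y)=-kv. \tag{10}
$$

The left side multiplied by $v$ is $\dot V$, so $\dot V=-kv^2$.

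On a sublevel set of $V$, both $v$ and $K$ are bounded and $y$ stays in a compact subset of $(-d,d)$. Since $K=\frac12I\omega^2+vb\omega+P$ and $\min I>0$, the velocity $\omega$ is bounded too. Sublevel sets are thus compact and forward invariant. By LaSalle's principle [21], the limit set of a solution is a nonempty, compact, connected, invariant subset of $\{v=0\}$.

Consider a solution in that limit set. Along it $v=a=0$, the quantities $y$ and $K=H$ are constant, and (10) reads $\psi\dot q=-\nu U'(y)$. Since $q$ is bounded and $\psi$ is constant, integration forces $U'(y)=0$. Hence $y=0$ and $\psi\dot q=0$.

If $\psi=0$, the solution lies in $\mathcal O_\alpha$. Otherwise $q$ is constant. A nonzero constant would keep $|\omega|$ bounded away from zero, so $\theta$ would reach a zero of $c_\theta$, where $q=0$. This is a contradiction, so $c_\theta\omega\equiv0$. Then $s_\theta$ is constant, and hence so is $\theta$. Now (4) gives $s_\theta=0$.

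The limit set therefore lies in $\mathcal O_\alpha\cup\{\mathbf x_\downarrow,\mathbf x^*\}$, and connectedness finishes the proof. ∎

**Corollary 3 (Arrival of all four coordinates).** *If $\alpha=\pi$, every solution in Theorem 2 either converges to $\mathbf x_\downarrow$ or enters every neighborhood of $\mathbf x^*$.*

*Proof.* In the absence of convergence to $\mathbf x_\downarrow$, the limit set is a nonempty closed invariant subset of $\mathcal O_\pi$. On $\mathcal O_\pi$ the law gives $a=0$, and every solution tends to $\mathbf x^*$. So the limit set contains $\mathbf x^*$. ∎

*c) Leaving the hanging equilibrium.* One small resonant pulse removes the first alternative. With $\beta=D(0)^{-1/2}$, let

$$
a(t)=\eta\cos\beta t,\qquad 0\le t\le2\pi/\beta. \tag{11}
$$

**Lemma 4 (Resonant pulse).** *Apply (11) from $\mathbf x_\downarrow$. The state and the force remain $O(\eta)$. For all small $\eta>0$, the final state has $y=v=0$ and $0<H<P(\pi)$.*

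*Proof.* We have $y=\eta(1-\cos\beta t)/\beta^2$, so $y$ and $v$ vanish at the end. Smooth dependence on $\eta$ gives $\theta=\eta\theta_1+O(\eta^2)$ in $C^1$, where $\ddot\theta_1+\beta^2\theta_1=-\beta^2\cos\beta t$ with zero initial data. Thus $\theta_1=-\frac12\beta t\sin\beta t$. The final angular velocity is $-\pi\beta\eta+O(\eta^2)$, which is nonzero. ∎

### B. LQR Stabilization Within the Limits

Let $\phi=\theta-\pi$ and $\mathbf z=(x,\dot x,\phi,\dot\phi)$. The linearization of (1) at $\mathbf x^*$ is

$$
(1-r)\ddot x=r\phi+u,\qquad(1-r)\ddot\phi=\phi+u.
$$

It is controllable, since the output $\phi-x$ has relative degree four. For any positive definite weights, let $K_{\rm lqr}$ be the LQR gain and $W=\mathbf z^\top P_{\rm lqr}\mathbf z$ the value function.

**Lemma 5 (Admissible ellipsoid).** *Given $L,\bar u>0$, every sufficiently small ellipsoid $\Omega=\{W\le w\}$, $w>0$, is forward invariant for (1) under $u=-K_{\rm lqr}\mathbf z$. On $\Omega$ we have $|x|<L$ and $|u|<\bar u$, and solutions converge exponentially to $\mathbf x^*$.*

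*Proof.* The Riccati equation gives $\dot W\le-2\mu W+O(W^{3/2})$ for some $\mu>0$. Hence $\dot W\le-\mu W$ for small $W$. Both $x$ and $u$ are $O(\sqrt W)$. ∎

### C. Overall Switching Control Architecture

Take $h=-\rho\sin\theta$, $d=L-\rho$ and $\alpha=\pi$. Then $|y|<d$ implies $|x|<L$. Let $\mathcal N$ be a small closed ball about $\mathbf x_\downarrow$, disjoint from $\Omega$. The controller $\mathcal C_\rho$ follows three rules.

1. Start with the swing-up law (9).
2. The first time the state is in $\mathcal N$, apply the full pulse (11), timed from that moment, and then resume (9). The pulse is used at most once.
3. When the state is in $\Omega$ while (9) is active, switch permanently to the LQR.

**Theorem 6 (Swing-up and stabilization under hard limits).** *Let $L>0$ and $\bar u\in(0,\infty]$. Suppose that*

$$
0\le\rho\le r,\qquad\rho<L,\qquad(r-\rho)G(\rho)<\bar u. \tag{12}
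$$

*Let $\mathcal K$ be any compact subset of $\{|y|<d,\ v=0,\ H\le P(\pi)\}$ that contains $\mathbf x_\downarrow$. For every $k>0$, one can choose the other parameters of $\mathcal C_\rho$, and a compact neighborhood $\mathcal S$ of $\mathcal K$ in the full state space, so that the following hold.*

*(a) From every initial state with $|y|<d$, the solution keeps $|x|<L$ and converges to $\mathbf x^*$ after at most three switches. The handoff time is bounded on compact sets of such states, and convergence is exponential afterwards.*

*(b) From every initial state in $\mathcal S$, the solution also keeps $|u|<\bar u$.*

*If $\mathcal C_\rho$ is used when $\mathbf x(0)\in\mathcal S$, and $\mathcal C_0$ designed with $\bar u=\infty$ is used otherwise, then (b) still holds and (a) holds for every initial state with $|x|<L$.*

*Proof.* *Choice of gains.* By Lemma 1 and compactness, there is $e>P(\pi)$ such that $|u_h|<\bar u$ on $\{H\le e\}$. The number $\sigma=\Psi(e-P(\pi))>0$ does not depend on $\nu$. Fix $\nu\in(0,1]$ with

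$$
\nu\big(P(\pi)+\max_{\mathcal K}U\big)<\sigma,
$$

and put $\mathcal S=\{V\le\varepsilon\sigma\}$. Since $\Psi(-z)\le\nu z$ for $z\ge0$, we have $V<\varepsilon\sigma$ on $\mathcal K$. So $\mathcal S$ is a compact neighborhood of $\mathcal K$. On it,

$$
v^2\le2\varepsilon\sigma,\qquad K\le e,\qquad U(y)\le\sigma/\nu .
$$

These inequalities bound $\omega$ and $U'(y)$ uniformly for $\varepsilon\le1$. Consequently $H\le e+O(\sqrt\varepsilon)$ on $\mathcal S$, and (9) gives $a=O(\sqrt\varepsilon)$ there. By (4), we can fix $\varepsilon$ satisfying (7) so that $|u|<\bar u$ on $\mathcal S$. Choose $\Omega$ by Lemma 5.

*Choice of the pulse.* By Lemma 4, a small pulse from $\mathbf x_\downarrow$ keeps $|y|<d$ and $|u|<\bar u$. It ends with $V<V(\mathbf x_\downarrow)$, because $\Psi$ decreases strictly on the negative axis. By continuous dependence, the same three strict inequalities hold from every point of a small enough ball $\mathcal N$.

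*Swing-up.* By Corollary 3, each solution under (9) enters the interior of $\mathcal N$ or of $\Omega$. If the pulse is applied, then $V$ stays below a level smaller than $V(\mathbf x_\downarrow)$ once (9) resumes. Convergence to $\mathbf x_\downarrow$ is then impossible, so the solution under (9) enters the interior of $\Omega$.

Being in an open set at a given time is an open condition on the initial state. The first stage therefore takes bounded time on compact sets. The stage after the pulse also takes bounded time, because the image of $\mathcal N$ under the pulse is compact.

*Handoff and limits.* Before the handoff, $|y|<d$ by Theorem 2 and the choice of $\mathcal N$. After it, Lemma 5 applies. This proves (a). A solution that starts in $\mathcal S$ lies in $\mathcal S$ whenever (9) is active, since $V(\mathbf x_\downarrow)<\varepsilon\sigma$. The other two modes respect the force limit by construction. This proves (b).

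Finally, (12) always holds for $\rho=0$ and $\bar u=\infty$, and in that case $\{|y|<d\}=\{|x|<L\}$. ∎

**Remark 1.** No controller can satisfy a finite force limit from all states on the track. The center of mass must stay in $[-L-r,L+r]$, which by (1) is impossible if its initial horizontal speed exceeds $2\sqrt{\bar u(L+r)}$.

## IV. The Trade-Off Between Force and Track Length

For $0\le\rho<1$ and $0<\alpha\le\pi$, let $\theta_{\rho,\alpha}(t)$ be the solution of

$$
(1-\rho c_\theta^2)\ddot\theta+\rho s_\theta c_\theta\dot\theta^2+s_\theta=0,\qquad
\tfrac12(1-\rho c_\theta^2)\dot\theta^2-c_\theta=-\cos\alpha, \tag{13}
$$

with $\theta(0)=0$ and $\dot\theta(0)>0$. This is the motion on $\mathcal O_\alpha$ for $h=-\rho\sin\theta$. For $\alpha<\pi$, its quarter period $T$ and, when $\alpha\ge\pi/2$, its time $\tau$ to reach the horizontal are

$$
T=\int_0^\alpha\sqrt{\frac{1-\rho c_\theta^2}{2(c_\theta-\cos\alpha)}}\,d\theta,\qquad
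\tau=\int_0^{\pi/2}\sqrt{\frac{1-\rho c_\theta^2}{2(c_\theta-\cos\alpha)}}\,d\theta .
$$

Define

$$
\kappa(\rho)=\sup_{\pi/2\le\alpha<\pi}\frac{2}{\tau(2T-\tau)},\qquad
\gamma(\lambda)=\sup_{0<\alpha<\pi}\ \min_{\|z-\sin\theta_{0,\alpha}\|_\infty\le\lambda}\|\ddot z\|_\infty ,
$$

where $z$ ranges over $W^{2,\infty}(\mathbb R)$. The constant $\kappa$ is positive, and it is finite because $2T-\tau\ge\tau\ge\frac\pi4\sqrt{1-\rho}$.

By Arzelà–Ascoli, the minimum defining $\gamma$ is attained and is lower semicontinuous in $\lambda$. It is also convex and nonincreasing in $\lambda$. The supremum inherits these three properties, so $\gamma$ is continuous on $[0,\infty)$. The computation in Lemma 1 gives $\gamma(0)=G_0$, and $z=0$ gives $\gamma(\lambda)=0$ for $\lambda\ge1$.

**Theorem 7 (Least swing-up force).**

*(i) For each $r_0\in(0,1)$ there is $C_0>0$ such that, for all $0<r\le r_0$ and $L>0$,*

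$$
C_0\,(r-L)_+\le\Gamma(r,L)\le\frac{G_0}{(1-r)^2}\,(r-L)_+ .
$$

*(ii) Short track: for fixed $r$, we have $\Gamma(r,L)<rG_0$ for all $L>0$, and $\Gamma(r,L)\to rG_0$ as $L\downarrow0$.*

*(iii) Nearly critical track: for fixed $r$, we have $\Gamma(r,L)/(r-L)\to\kappa(r)$ as $L\uparrow r$.*

*(iv) Light pole: $\Gamma(r,r\lambda)/r\to\gamma(\lambda)$ as $r\downarrow0$, uniformly in $\lambda>0$.*

Each upper bound is proved with a controller that uses finitely many laws of the form (9), one pulse and the LQR. These controllers respect both limits from a neighborhood of $\mathbf x_\downarrow$.

**Corollary 8 (Exact thresholds).** *Fix $M,m,\ell,g>0$, and consider swing-up in the sense of Definition 1.*

*(a) A track admits swing-up for every $F_{\max}>0$ if and only if $x_{\max}\ge m\ell/(M+m)$.*

*(b) A force limit admits swing-up for every $x_{\max}>0$ if and only if $F_{\max}\ge G_0\,mg$.*

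*Proof.* By (i), $\Gamma=0$ exactly when $L\ge r$. By (ii), $\bar u$ suffices for all $L>0$ exactly when $\bar u\ge rG_0$. Now restore units with (3). ∎

The rest of this section proves Theorem 7. Call a function *symmetric* if $z(-t)=-z(t)$ and $z(2T-t)=z(t)$. For $\alpha<\pi$, both $\theta_{\rho,\alpha}$ and its sine are symmetric. Two elementary facts about such functions are proved in the Appendix as Lemma 11.

### A. Lower Bounds for Arbitrary Inputs

A swing-up must cross every energy level below the separatrix. When either resource is scarce, it stays close to each free oscillation for a long time.

**Lemma 9 (Passage along every oscillation).** *Take $(L_n,\bar u_n)$-swing-ups with mass ratios $r_n\to r_\infty<1$ and with $\bar u_n$ bounded. Extend them to negative times by rest. Suppose that either $L_n\to0$ and $\rho=0$, or $\bar u_n\to0$ and $\rho=r_\infty$. Then for each $\alpha\in(0,\pi)$, after time shifts and passage to a subsequence, $\theta_n\to\theta_{\rho,\alpha}$ in $C^1_{\rm loc}(\mathbb R)$, modulo $2\pi$.*

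*Proof.* Along a swing-up, $\frac12(1-\rho c_\theta^2)\dot\theta^2-c_\theta$ starts at $-1$ and tends to $1$. Shift time so that it equals $-\cos\alpha$ at $t=0$.

By (2), the energy $J_n=\frac12(1-r_nc_{\theta_n}^2)\dot\theta_n^2+1-c_{\theta_n}$ has derivative $-c_{\theta_n}\dot\theta_nu_n$. Thus $|\dot J_n|\le C(1+J_n)$ with $C$ independent of $n$, and $J_n(0)$ is bounded. By Gronwall's inequality, (1) and (2), the functions $\dot\theta_n$, $\ddot\theta_n$ and $\ddot x_n$ are bounded on compact intervals, uniformly in $n$. So a subsequence of $\theta_n$ converges in $C^1_{\rm loc}$, and its second derivatives converge locally weak-$*$ in $L^\infty$.

If $\bar u_n\to0$, pass to the limit in (2). If $L_n\to0$, then $\ddot x_n\to0$ locally weak-$*$, and we pass to the limit in the second equation of (1). In both cases the limit solves (13). It is therefore a time translate of $\theta_{\rho,\alpha}$. ∎

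*Lower bound in (ii).* Suppose a fixed $\bar u$ suffices for tracks $L_n\to0$. By Lemma 9, $x_n+r\sin\theta_n\to r\sin\theta_{0,\alpha}$ locally uniformly. The bound $\bar u$ on the second derivative passes to the limit. Hence

$$
r\,|s_\theta(3c_\theta-2\cos\alpha)|\le\bar u\qquad\text{for }|\theta|\le\alpha<\pi .
$$

Letting $\alpha\uparrow\pi$ gives $\bar u\ge rG_0$.

*Lower bound in (iv).* Suppose $(r_n\lambda,r_nC)$-swing-ups exist with $r_n\to0$. The functions $z_n=x_n/r_n+\sin\theta_n$ satisfy $|z_n-\sin\theta_n|\le\lambda$ and $|\ddot z_n|\le C$. For each $\alpha$, Lemma 9 and Arzelà–Ascoli give a limit $z$ with $|z-\sin\theta_{0,\alpha}|\le\lambda$ and $|\ddot z|\le C$ on $\mathbb R$. Hence $C\ge\gamma(\lambda)$.

*Lower bounds in (i) and (iii).* Consider swing-ups with

$$
r_n\to r_\infty<1,\qquad\delta_n=r_n-L_n>0,\qquad\bar u_n\to0,\qquad\bar u_n\le C\delta_n .
$$

We claim that $C\ge\kappa(r_\infty)$.

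Fix $\alpha\in(\pi/2,\pi)$ and apply Lemma 9. Put $z_n=(x_n+r_n\sin\theta_n)/\delta_n$, so that $|\ddot z_n|\le C$. The track limit gives $z_n\ge1$ whenever $\sin\theta_n=1$, and $z_n\le-1$ whenever $\sin\theta_n=-1$.

The limit $\theta_{r_\infty,\alpha}$ crosses $\pm\pi/2$ transversally, so each of its crossing times is a limit of crossing times of $\theta_n$. For large $n$, the function $z_n$ thus has two zeros in a fixed interval. Rolle's theorem and $|\ddot z_n|\le C$ then bound $z_n$ and $\dot z_n$ on compact intervals. A subsequence converges locally uniformly to a function $z$ with

$$
|\ddot z|\le C,\qquad z\sin\theta_{r_\infty,\alpha}\ge1\ \text{ whenever }|\sin\theta_{r_\infty,\alpha}|=1. \tag{14}
$$

This $z$ has two zeros in every interval of length $8T$, so $|z|\le C(8T)^2$. By Lemma 11(a), some symmetric function also satisfies (14). That function vanishes at $0$ and $2T$, so on $[0,2T]$ it is at most $\frac C2t(2T-t)$. At $t=\tau$ this gives

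$$
1\le\tfrac C2\,\tau(2T-\tau).
$$

The claim follows, since $T$ and $\tau$ are continuous as $\alpha\downarrow\pi/2$.

Taking $r_n=r$ proves the lower bound in (iii). If the lower bound in (i) failed, there would be swing-ups with $r_n\to r_\infty\le r_0$ and $\bar u_n/\delta_n\to0$. The claim would then apply with every $C>0$, which contradicts $\kappa(r_\infty)>0$.

### B. Matching Feedback Constructions

*Upper bounds in (i) and (ii).* Apply Theorem 6 and Lemma 1. For (i), let $\rho\uparrow\min\{L,r\}$. For (ii), take $\rho>0$ small.

For the other two bounds we let the profile depend on the amplitude. A *ladder* is a continuous path $(h_\alpha)_{0\le\alpha\le\pi}$ of regular profiles, lying in a finite-dimensional space and constant near $\alpha=0$. From now on $\mathcal O_\alpha$ is formed with $h_\alpha$. The ladder is *admissible* if $|x|<L$ and $|u_{h_\alpha}|<\bar u$ on $\mathcal O_\alpha$ for every $\alpha$.

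**Lemma 10 (Climbing a ladder).** *Suppose an admissible ladder exists. Then one pulse, finitely many laws (9) and the LQR steer a neighborhood of $\mathbf x_\downarrow$ to $\mathbf x^*$ within the limits (3).*

*Proof.* By Lemma 4, a small pulse for $h_0$ respects the limits strictly and takes $\mathbf x_\downarrow$ to a point of $\mathcal O_{\alpha_0}$, for some small $\alpha_0>0$.

Fix $k=\nu=d=1$ and one $\varepsilon$ that satisfies (7) for the whole ladder. Let $V_\alpha$ be the function (8) for profile $h_\alpha$ and amplitude $\alpha$. The set of pairs $(\alpha,\mathbf x)$ with $\alpha_0\le\alpha\le\pi$ and $V_\alpha(\mathbf x)\le1$ is compact. On it, $V_\alpha$ and the force given by (9) are jointly continuous. Where $V_\alpha=0$, the limits hold strictly and $\mathbf x\ne\mathbf x_\downarrow$. Hence there is $\sigma>0$ such that, for all $\alpha\in[\alpha_0,\pi]$, the set $\{V_\alpha\le\sigma\}$ omits $\mathbf x_\downarrow$ and the limits hold strictly on it.

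By uniform continuity, there is a partition $\alpha_0<\alpha_1<\dots<\alpha_N=\pi$ with

$$
\mathcal O_{\alpha_{j-1}}\subset\{V_{\alpha_j}<\sigma\},\qquad1\le j\le N .
$$

The pulse takes a neighborhood of $\mathbf x_\downarrow$ into $\{V_{\alpha_1}<\sigma\}$ within the limits. For $j<N$, use the law for $\alpha_j$ until the state reaches $\{V_{\alpha_{j+1}}\le\sigma\}$ or $\Omega$. This takes finite time, since by Theorem 2 the solution tends to $\mathcal O_{\alpha_j}$ or to $\mathbf x^*$. Under the last law, Corollary 3 gives arrival in $\Omega$. Once the state is in $\Omega$, Lemma 5 applies. ∎

For a regular profile $h$ and any profile $p$, the second time derivative of $p(\theta)$ along the orbit of amplitude $\alpha$ is

$$
\mathcal L_{h,\alpha}p=p'f+p''\omega^2,\qquad\omega^2=\frac{2(P(\alpha)-P(\theta))}{I(\theta)},\qquad|\theta|\le\alpha .
$$

This expression is jointly continuous in $h,p\in C^2$ and in $(\alpha,\theta)$ in the compact triangle $\Delta=\{|\theta|\le\alpha\le\pi\}$. The holding force is $\mathcal L_{h,\alpha}(h+r\sin)$.

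We will use the following gluing step twice. Suppose a condition on $(\alpha,p)$ is convex in $p$, open in $\alpha$, and solvable for each $\alpha\in[0,\pi]$. Take a finite partition of unity subordinate to intervals on which a single solution works, with only one member nonzero near $0$. Averaging the solutions gives a continuous finite-dimensional path $p_\alpha$ that is constant near $0$ and satisfies the condition for every $\alpha$.

Below, $\chi:\mathbb R\to[0,1]$ is smooth, even, compactly supported, and equal to $1$ on $[-1,1]$.

*Upper bound in (iii).* Fix $C>\kappa(r)$ and put $h^r=-r\sin$. We require

$$
|\mathcal L_{h^r,\alpha}p|<C\ \text{ on }[-\alpha,\alpha],\qquad p(\pi/2)>1\ \text{ if }\alpha\ge\pi/2. \tag{15}
$$

This condition is convex in $p$ and open in $\alpha$. It is solvable for each $\alpha$:

- For $\alpha<\pi/2$, take $p=0$.
- For $\pi/2\le\alpha<\pi$, choose $C'\in(\kappa(r),C)$. Extend $z=\frac{C'}2t(2T-t)$ symmetrically from $[0,2T]$. The extension is $C^1$, with $|\ddot z|\le C'$ and $z(\tau)>1$. Lemma 11(b) supplies $p$.
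- For $\alpha=\pi$, let $\tau$ be the time at which $\theta_{r,\pi}=\pi/2$. Take $z=(2t/\tau)\chi(t/R)$ with $R$ large. Then $z(\tau)=2$ and $\ddot z=O(1/R)$, and Lemma 11(b) again supplies $p$.

Glue these solutions into a path $p_\alpha$. With $\delta=r-L$, set $h_\alpha=h^r+\delta p_\alpha$. For small $\delta$ this is a ladder. Its holding force is $\delta\mathcal L_{h_\alpha,\alpha}p_\alpha$, which has modulus less than $C\delta$ by continuity on $\Delta$.

It remains to check the track limit. By (15), the compact subset of $\Delta$ where $p_\alpha(\theta)s_\theta\le1$ contains no point with $|s_\theta|=1$. On it, $r|s_\theta|$ is bounded away from $r$, so $|h_\alpha|<r-\delta$ for small $\delta$. On the rest of $\Delta$, the function $p_\alpha$ has the sign of $s_\theta$, we have $|p_\alpha|>1$, and $|s_\theta|$ is bounded away from zero. There, for small $\delta$,

$$
|h_\alpha|=r|s_\theta|-\delta|p_\alpha|<r-\delta=L .
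$$

Lemma 10 gives $\Gamma(r,L)\le C(r-L)$ for $L$ close to $r$.

*Upper bound in (iv).* Fix $\lambda>0$ and $C>\gamma(\lambda)$. With $0$ denoting the zero profile, we require

$$
|\mathcal L_{0,\alpha}p|<C\quad\text{and}\quad|p-\sin|<\lambda\quad\text{on }[-\alpha,\alpha]. \tag{16}
$$

This condition is again convex in $p$ and open in $\alpha$. It is solvable for each $\alpha$:

- For $\alpha=0$, take $p=0$.
- For $0<\alpha<\pi$, the definition of $\gamma$ and Lemma 11(a) give a symmetric $z_\alpha$ with $|z_\alpha-\sin\theta_{0,\alpha}|\le\lambda$ and $|\ddot z_\alpha|\le\gamma(\lambda)$. For small $\xi>0$, the function $(1-\xi)z_\alpha+\xi\sin\theta_{0,\alpha}$ has error at most $(1-\xi)\lambda$. Its second derivative is bounded by $\gamma(\lambda)+\xi G_0<C$. Apply Lemma 11(b).
- For $\alpha=\pi$, take a locally uniform subsequential limit of $z_\alpha$ as $\alpha\uparrow\pi$. It is odd and obeys the same bounds relative to $\sin\theta_{0,\pi}$. Mix it with $\sin\theta_{0,\pi}$ as above, and convolve with a narrow even mollifier. This gives a smooth odd $z$ with $\|z-\sin\theta_{0,\pi}\|_\infty<\lambda$ and $\|\ddot z\|_\infty<C$. Now multiply by $\chi(t/R)$. For large $R$, the first bound persists because $\sin\theta_{0,\pi}\to0$ at infinity. The second persists because $z$ and $\dot z$ are bounded, so the new terms are $O(1/R)$. Apply Lemma 11(b).

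Glue these solutions and set $h_\alpha=r(p_\alpha-\sin)$. Then $|h_\alpha|<r\lambda$ on $\Delta$, and $h_\alpha\to0$ in $C^2$, uniformly in $\alpha$, as $r\to0$. For small $r$ this is a ladder whose holding force $r\mathcal L_{h_\alpha,\alpha}p_\alpha$ has modulus less than $rC$. Lemma 10 gives $\Gamma(r,r\lambda)\le rC$.

This proves pointwise convergence in (iv). The functions $\lambda\mapsto\Gamma(r,r\lambda)/r$ are nonincreasing, are bounded by $G_0=\gamma(0)$, and vanish for $\lambda\ge1$. Since $\gamma$ is continuous, the convergence is uniform. The proof of Theorem 7 is complete. ∎

## V. Numerical Example

We evaluate the formulas for the parameters of [1]: $M=1$ kg, $m=0.1$ kg, $\ell=0.5$ m and $g=9.81$ m/s². No simulation is involved.

The thresholds of Corollary 8 are a half-length of about $4.55$ cm and a force of about $2.99$ N. For $L<r$, Theorem 6 and Lemma 1 show that it suffices to have

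$$
F_{\max}>G_0(M+m)g\,\frac{r-L}{(1-L)^2}.
$$

| $x_{\max}$ | any positive value | 1 cm | 2 cm | 3 cm | 4 cm | 4.55 cm |
|---|---|---|---|---|---|---|
| sufficient $F_{\max}$ | 3.00 N | 2.43 N | 1.82 N | 1.16 N | 0.43 N | any positive value |

For comparison, the simulations of the augmented law in [1] stay within about $0.4$ m and $8$ N, and switch after about $12$ s. The table concerns feasibility only. Near the thresholds our gains are small and swing-up may be slow.

## VI. Conclusion

For the frictionless cart-pole, a corrected energy allows a hard track barrier to enter the swing-up Lyapunov function. With one pulse and an LQR handoff, this gives convergence from every state strictly inside the track when the force is unrestricted. Letting the cart recoil along a profile exchanges force for travel. For swing-up from the hanging state, the exchange ends exactly at the half-length $m\ell/(M+m)$ and at the force $G_0mg$.

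For a fixed mass ratio and an intermediate track length, we have determined the least force only up to a constant factor. Its exact value there, explicit bounds on the swing-up time, and the effect of friction are not settled here.

## References

[1] M. K. M. Jaffar, "Reachability guarantees for cart-pole swing-up and stabilization," arXiv:2606.28627, 2026.

[2] C. C. Chung and J. Hauser, "Nonlinear control of a swinging pendulum," *Automatica*, vol. 31, 1995.

[3] K. J. Åström and K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, vol. 36, 2000.

[4] M. W. Spong and L. Praly, "Control of underactuated mechanical systems using switching and saturation," in *Control Using Logic-Based Switching*, Springer, 1997.

[5] R. Lozano, I. Fantoni, and D. J. Block, "Stabilization of the inverted pendulum around its homoclinic orbit," *Systems & Control Letters*, vol. 40, 2000.

[6] A. Shiriaev, A. Pogromsky, H. Ludvigsen, and O. Egeland, "On global properties of passivity-based control of an inverted pendulum," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

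[7] J. Zhao and M. W. Spong, "Hybrid control for global stabilization of the cart–pendulum system," *Automatica*, vol. 37, 2001.

[8] B. Srinivasan, P. Huguenin, and D. Bonvin, "Global stabilization of an inverted pendulum: Control strategy and experimental verification," *Automatica*, vol. 45, 2009.

[9] Q. Wei, W. P. Dayawansa, and W. S. Levine, "Nonlinear controller for an inverted pendulum having restricted travel," *Automatica*, vol. 31, 1995.

[10] D. Chatterjee, A. Patra, and H. K. Joglekar, "Swing-up and stabilization of a cart–pendulum system under restricted cart track length," *Systems & Control Letters*, vol. 47, 2002.

[11] J.-H. Yang, S.-Y. Shim, J.-H. Seo, and Y.-S. Lee, "Swing-up control for an inverted pendulum with restricted cart rail length," *Int. J. Control, Automation and Systems*, vol. 7, 2009.

[12] T. Türker and L. Praly, "Energy level stabilization of pendulum on a cart with restricted cart track based on elliptic functions and integrals," in *Proc. IFAC NOLCOS*, 2013.

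[13] M. Tum, G. Gyeong, J. H. Park, and Y. S. Lee, "Swing-up control of a single inverted pendulum on a cart with input and output constraints," in *Proc. ICINCO*, 2014.

[14] M. K. M. Jaffar, Y.-H. Chen, and M. Otte, "PiP-X revisited: Online global feedback motion planning in dynamic workspaces using forward reachable funnels," arXiv:2612.40079.

[15] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[16] A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[17] M. Maggiore and L. Consolini, "Virtual holonomic constraints for Euler–Lagrange systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[18] L. Consolini and M. Maggiore, "On the swing-up of the pendubot using virtual holonomic constraints," in *Proc. IFAC World Congress*, 2011.

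[19] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, 1999.

[20] A. Sachtler et al., "Swing-up of a weakly actuated double pendulum via nonlinear normal modes," arXiv:2404.08478, 2024.

[21] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

## Appendix: Symmetric Functions and Profiles

Fix $\rho\in[0,1)$. For $\alpha\in(0,\pi)$, let $T$ be the quarter period of $\theta_{\rho,\alpha}$, and put $(R_1z)(t)=-z(-t)$ and $(R_2z)(t)=z(2T-t)$. The symmetric functions are the common fixed points of these two involutions. They are $4T$-periodic.

**Lemma 11 (Symmetrization and realization).**

*(a) Let $\mathcal Z$ be a nonempty convex set of functions on $\mathbb R$ with common bounds on $|z|$ and $|\ddot z|$. Suppose it is closed under locally uniform convergence and invariant under $R_1$ and $R_2$. Then it contains a symmetric function.*

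*(b) Let $0<\alpha<\pi$, and let $z$ be symmetric with $|\ddot z|\le C$. Then there are profiles $p_n$ such that $z_n=p_n\circ\theta_{\rho,\alpha}$ converges uniformly to $z$ and $|\ddot z_n|\le C$. For $\alpha=\pi$, every smooth, odd, compactly supported $z$ equals $p\circ\theta_{\rho,\pi}$ for some profile $p$.*

*Proof.* (a) The two bounds also bound $\dot z$, so $\mathcal Z$ is compact under locally uniform convergence. Put $S=R_1R_2$ and take $z\in\mathcal Z$. Any subsequential limit $\bar z$ of $n^{-1}\sum_{j=0}^{n-1}S^jz$ lies in $\mathcal Z$ and is fixed by $S$. Since $R_1SR_1=S^{-1}$, the function $(\bar z+R_1\bar z)/2$ is fixed by both $S$ and $R_1$. It is therefore fixed by $R_2$ as well.

(b) Let $z_n$ be the Fejér means of $z$. The Fejér kernel is even and nonnegative, with unit mass. So the $z_n$ are symmetric trigonometric polynomials, they converge uniformly to $z$, and $|\ddot z_n|\le C$.

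The map $\theta_{\rho,\alpha}:(-T,T)\to(-\alpha,\alpha)$ is an odd analytic diffeomorphism. Hence $p_n=z_n\circ\theta_{\rho,\alpha}^{-1}$ is odd and analytic on $(-\alpha,\alpha)$. Near $t=T$, both $z_n$ and $\theta_{\rho,\alpha}$ are analytic functions of $(t-T)^2$. The latter has nonzero derivative in that variable, because

$$
\ddot\theta_{\rho,\alpha}(T)=-\frac{\sin\alpha}{1-\rho\cos^2\alpha}\ne0 .
$$

Thus $p_n$ extends analytically past $\pm\alpha$. Multiply it by a smooth even cutoff that equals $1$ on $[-\alpha,\alpha]$ and is supported in a slightly larger interval inside $(-\pi,\pi)$. Periodic extension then gives a profile. By symmetry, $z_n=p_n\circ\theta_{\rho,\alpha}$ on all of $\mathbb R$.

For $\alpha=\pi$, the map $\theta_{\rho,\pi}:\mathbb R\to(-\pi,\pi)$ is an odd diffeomorphism. The function $z\circ\theta_{\rho,\pi}^{-1}$ is smooth and odd, and it vanishes near $\pm\pi$. It therefore extends to a profile. ∎
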